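\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\opt}{\texttt{OPT}}
\newcommand{\alg}{\texttt{ALG}}
\newcommand{\vs}{\texttt{VS}}
\newcommand{\que}{\texttt{QUEUE}}

\begin{document}

\title{Online Scheduling under Overload: Asymptotically Optimal Multiprocessor Algorithms from Virtual Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies preemptive online scheduling of jobs with firm deadlines on $m$ overloaded processors. A job pays its value only if it finishes on time, and values per unit of work lie in $[1,\theta]$. In 1994, Koren and Shasha proved that every deterministic algorithm has competitive ratio at least $m(\theta^{1/m}-1)$. The guarantee of their algorithm MOCA exceeds this bound by a factor of two when $m$ is large, and by a power of $\theta$ when $m$ is fixed. We show that the lower bound is asymptotically tight: the optimal ratio is $(1+o(1))\,m(\theta^{1/m}-1)$ as $\theta\to\infty$, uniformly in $m$. This holds both with and without migration, for arbitrary job lengths and laxities. With migration and $m\ge\ln^2\theta$, our ratio is $\ln\theta+6\ln\ln\theta+O(1)$, compared with the earlier $2\ln\theta+O(1)$. The algorithms resemble a technique from online inventory management, in which a problem that is coupled over time is split into virtual search problems run in parallel. As a consequence, the optimal randomized ratio on one processor is $(1+o(1))\ln\theta$.
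\end{abstract}

\section{Introduction}

Real-time systems and shared clusters sometimes receive more work than they can finish on time. The scheduler must then decide which jobs to give up, and it must do so before it knows what else will arrive.

We study the classical model of this situation. Jobs arrive over time at $m$ identical processors. Each job has a length, a deadline and a value, and the value is collected only if the job is completed by its deadline. The value per unit of length, called the density, lies in $[1,\theta]$, where $\theta$ is known as the importance ratio. The scheduler faces two risks. If it fills its processors with jobs of low density, it has no room for better ones. If it makes room by abandoning a job, it loses the work already spent on that job.

For one processor the optimal deterministic competitive ratio is $(1+\sqrt\theta)^2$, by the lower bound of Baruah et al.~\cite{baruah} and the algorithm $D^{over}$ of Koren and Shasha~\cite{dover}. For $m$ processors, Koren and Shasha~\cite{moca,thesis} proved the lower bound $\frac{\theta}{\theta-1}\,m(\theta^{1/m}-1)$. They considered systems with and without migration, and they gave the algorithm MOCA, which organizes the processors in pairs. Its guarantee grows as $\theta^{2/m}$ for fixed even $m$ and tends to $2\ln\theta+O(1)$ as $m\to\infty$. The lower bound in these two regimes is about $m\theta^{1/m}$ and $\ln\theta$. To our knowledge, the leading constant has remained open since then.

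Later work has mostly changed the model. Constant ratios are possible with faster processors~\cite{kp} or when all deadlines have constant relative slack~\cite{lucier}. Canetti and Irani~\cite{ci} showed that randomization alone does not give a constant ratio; see~\cite{bhm} for recent work on real-time throughput maximization. The closest result in technique is that of Ekbatani et al.~\cite{efkn}. In their model jobs start on arrival and cannot be abandoned, and lengths vary by a factor of at most $D$. For large capacities they obtain the optimal ratio $(1+o(1))\ln(\theta D)$. In our problem $D$ is unbounded, $m$ is arbitrary, and the offline optimum may interrupt and resume jobs.

Our approach has a parallel in energy trading. Lee, Sun, Hajiesmaili and Lui~\cite{lee}, building on Yang et al.~\cite{yang}, solve an inventory problem by running many virtual $k$-search problems side by side. Each virtual problem follows a fixed sequence of thresholds, and a separate correction keeps the physical inventory feasible. The expression $m(\theta^{1/m}-1)$ has the form of a search ratio for $m$ units, and one can treat each instant of processor time as such a search problem. The goal of this paper is to do so while losing only a factor $1+o(1)$ in the correction.

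\subsection{Contributions}

\paragraph{Asymptotically optimal algorithms with migration.}
We prove that the optimal deterministic ratio is
\[
\Bigl(1+O\Bigl(\tfrac{(\ln\ln\theta)^2}{\ln\theta}\Bigr)\Bigr)\,m(\theta^{1/m}-1)
\]
for every $m$ (Theorem~\ref{thm:mig}). A simple baseline suffices when $m=o(\ln\theta)$, so the main work concerns larger $m$. There we attach one virtual search to each future instant. The difficulty is a valuable job that must run through a brief period in which these searches are sold out. We handle such jobs with a second family of virtual searches and a small number of spare processors.

\paragraph{Extensions to scheduling without migration.}
The same leading term is attained by an algorithm that never moves a job between processors, even against an offline optimum that does (Theorem~\ref{thm:nomig}). The relative error is then $O((\ln\ln\theta)^2/\sqrt{\ln\theta})$. Thus the gap closes asymptotically in both models of~\cite{moca}.

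\paragraph{Application to randomized scheduling on one processor.}
Because the second algorithm does not migrate jobs, a single processor can imitate a random one of its processors. This shows that the optimal randomized ratio on one processor is $(1+o(1))\ln\theta$ for arbitrary laxities (Corollary~\ref{cor:rand}).

\section{Problem Statement}

\subsection{Online scheduling under overload}

An instance is a finite sequence of jobs. Job $j$ is revealed at its release time $r_j$, together with its length $p_j>0$, its deadline $d_j\ge r_j+p_j$ and its value $v_j$. Jobs with equal release times are handled one by one. We write
\[
\rho_j=v_j/p_j\in[1,\theta],\qquad s_j=d_j-p_j,\qquad \ell_j=s_j-r_j
\]
for the density, the latest start time and the laxity of $j$. The window of $j$ is $[r_j,d_j)$. The algorithm knows $m$ and $\theta>1$.

At any time a processor runs at most one job, and a job runs on at most one processor. A job may be interrupted and resumed at no cost. In the model with migration it may resume on another processor. A schedule earns $v_j$ if job $j$ receives $p_j$ units of processing inside its window.

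Let $\alg$ be the value earned by an online algorithm, and let $\opt$ be the value of the best offline schedule with migration. The algorithm is $c$-competitive if $\opt\le c\cdot\alg$ on every instance. If the offline schedule completes $j$, we let $B_j\subseteq[r_j,d_j)$ be the set of times at which it runs $j$, so $|B_j|=p_j$. Since at most $m$ jobs run at once,
\begin{equation}\label{eq:pack}
\sum_j\int_{B_j}f(u)\,du\le m\int f(u)\,du\qquad\text{for every } f\ge0 .
\end{equation}
Throughout, we set
\[
L=\ln\theta,\qquad \kappa=m(\theta^{1/m}-1)\ge L .
\]
Asymptotic statements refer to $\theta\to\infty$, and all hidden constants are independent of $m$.

\subsection{Threshold values for online search}

In $k$-max search~\cite{efkt,lorenz}, a seller with $k$ units sells the next unit when the offered price reaches the next threshold. The optimal thresholds form a shifted geometric sequence~\cite{lorenz,lee}. We use a sequence of the same kind. For parameters $q>1$ and $\delta>0$, the threshold after $i$ sales is
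\begin{equation}\label{eq:phi}
\Phi_i=\delta(q^i-1),\qquad\text{so that}\qquad \Phi_{i+1}-\Phi_i=(q-1)(\Phi_i+\delta).
\end{equation}
Each sale raises the threshold by about $q-1$ times the price paid. A competitor with $m$ units earns at most $m$ times the final threshold from the offers that were refused. This leads to a ratio of about $m(q-1)$, and our aim is to make $q$ close to $\theta^{1/m}$.

\subsection{Baseline algorithm}

We first describe a rule $\que(\varepsilon)$ for one processor, where $0<\varepsilon<1$. Like the classical rules of~\cite{baruah,woeginger}, it abandons work only for a much more valuable job. It keeps a time $T$, initially $0$, and gives each accepted job a reserved interval in which to run. A job is \emph{pending} if it has been accepted, has not been aborted, and its reservation has not ended. When $j$ arrives, let $t=\max\{T,r_j\}$.
\begin{enumerate}
\item If $t\le s_j$, accept $j$, reserve $[t,t+p_j)$, and set $T=t+p_j$.
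\item Otherwise, if the pending jobs have total value less than $\varepsilon v_j$, abort all of them, accept $j$, reserve $[r_j,r_j+p_j)$, and set $T=\max\{T,r_j+p_j\}$.
\item Otherwise, reject $j$.
\end{enumerate}

\begin{lem}\label{lem:queue}
Suppose that all densities lie in $[\rho,g\rho]$, where $\rho>0$ and $g\ge1$, and let $V$ be the value accepted by $\que(\varepsilon)$. The aborted jobs have total value at most $\varepsilon V$, and the other accepted jobs have disjoint reservations. Moreover, there is a function $f\ge0$ with
\[
\int f\le\Bigl(g+\frac{1+\ln g}{\varepsilon}\Bigr)V
\]
such that $f\ge\rho_j$ throughout the window of every rejected job $j$.
\end{lem}

The \emph{baseline algorithm} divides the densities into bands, as in~\cite{moca}. It uses $m$ bands of ratio $g=\theta^{1/m}$ and runs $\que(g^{-1/2})$ for each band on its own processor. It does not migrate jobs.

\begin{cor}\label{cor:base}
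The baseline algorithm has competitive ratio at most
\[
\frac{1+mg+m\sqrt g\,(1+\ln g)}{1-g^{-1/2}} .
\]
If $m\le L/(3\ln L)$, this is $(1+O(1/L))\,\kappa$.
\end{cor}

Both statements are proved in Appendix~\ref{app:base}. When $m=\Omega(L)$, the ratio $g$ is bounded and this guarantee exceeds $\kappa$ by at least a constant factor. The rest of the paper removes that factor.

\section{Asymptotically Optimal Algorithms with Migration}\label{sec:mig}

We begin with the lower bound, which is the target of our design. We then construct an algorithm that meets it.

\subsection{Lower bound}

The following theorem and its construction are due to Koren and Shasha. We include a proof because we reuse the construction in Section~\ref{sec:rand}.

\begin{thm}[\cite{moca}]\label{thm:lb}
With or without migration, every deterministic algorithm has competitive ratio at least $\frac{\theta}{\theta-1}\kappa$.
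\end{thm}

\paragraph{Proof of Theorem~\ref{thm:lb}.}
Fix an integer $N\ge1$ and a small $\zeta>0$, and let $g=\theta^{1/N}$. A job of level $i\in\{0,\dots,N\}$ has density $g^i$, length $\zeta^i$ and no laxity. The instance consists of stages. Each stage begins with the release of $m$ jobs of every level.

Let $n_l$ be the number of level-$l$ jobs, old or new, that the algorithm runs from this moment on for some positive time. Then $\sum_l n_l\le m$, and no other unfinished job released so far can be completed. The adversary chooses a level $i$ and starts the next stage after time $\zeta^i$. The offline schedule earns $mg^i\zeta^i$ in the stage. If we spread the value of each completed job evenly over its execution, the algorithm earns at most
\begin{equation}\label{eq:stage}
\zeta^i\Bigl(\sum_{l\le i}n_lg^l+m\theta\zeta\Bigr)
\end{equation}
in the stage. It earns at most $m\theta$ after the last stage.

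Take $N=m$, and let the adversary choose the least $i$ with $n_0+\dots+n_i\le i$. Such an $i$ exists because $i=m$ qualifies. By minimality, $n_0+\dots+n_l\ge l+1$ for all $l<i$. Hence exactly $i$ of the running jobs have level at most $i$, and the $(l+1)$-th lowest of them has level at most $l$. Therefore
\[
\sum_{l\le i}n_lg^l\le\frac{g^i-1}{g-1}\le\frac{g^i(1-1/\theta)}{g-1}.
\]
Letting the number of stages grow and then letting $\zeta\to0$ proves the theorem. \hfill$\square$

\subsection{Virtual-search algorithm}

Our algorithm $\vs$ has parameters $q>1$, $\delta\in(0,1/10]$ and an integer $H\ge1$, the number of density classes. The main theorem of this section uses $H=1$. Larger values are needed in Section~\ref{sec:nomig}. Let $\theta_h=\theta^{h/H}$. The \emph{class} of job $j$ is the least $h\ge1$ with $\rho_j\le\theta_h$. Define
\[
K_h=\frac{3\theta_h}{\delta^3},\qquad M_h=\frac{3\theta_h}{\delta},\qquad
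n=\Bigl\lceil\log_q\frac{4\theta}{\delta^4}\Bigr\rceil,\qquad
b=\Bigl\lceil\log_q\frac{4}{\delta^2}\Bigr\rceil .
\]
By~\eqref{eq:phi},
\begin{equation}\label{eq:top}
\Phi_n\ge K_h\quad\text{and}\quad\theta_h\Phi_b\ge M_h\qquad\text{for all } h\le H.
\end{equation}

\paragraph{Design of virtual searches.}
Each instant $u$ has a \emph{main search}, whose number of sales is $y(u)$. It also has one \emph{auxiliary search} for each class $h$, whose number of sales is $z_h(u)$. Their current prices are
\[
\lambda(u)=\Phi_{y(u)},\qquad \mu_h(u)=\theta_h\Phi_{z_h(u)} .
\]
All counters start at zero and never decrease, even when a job is aborted. As functions of $u$ they are right-continuous step functions with finitely many steps. We will maintain the invariant that $y$ is non-increasing from the current time onward.

A job is accepted if its value covers the total price of the instants that it needs. Admission by exponential prices summed over time goes back to Awerbuch, Azar and Plotkin~\cite{aap}. Ekbatani et al.~\cite{efkn} use shifted exponential prices of the form~\eqref{eq:phi}, and they derive capacity feasibility indirectly from the admission test, as we will. We distinguish two kinds of arriving job. Let $h$ be the class of $j$.

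\paragraph{Case I: regular jobs.}
Job $j$ is \emph{regular} if $\lambda(s_j)<K_h$ on its arrival. Since prices are non-increasing in time, $[s_j,d_j)$ is a cheapest subset of the window of measure $p_j$. Reserving this interval could break the invariant, so we slide its first step to the left. Let $[t^-,t^+)=\{u\ge r_j:y(u)=y(s_j)\}$, where $t^+$ may be infinite, and let $\tau=\min\{t^+,d_j\}$. The reservation and its price are
\begin{equation}\label{eq:regular}
A_j=[t^-,\,t^-+\tau-s_j)\cup[\tau,d_j),\qquad
\pi_j=\int_{A_j}\lambda=\int_{s_j}^{d_j}\lambda .
\end{equation}
A similar two-piece placement is used in offline preemptive scheduling~\cite{sahni}.

\paragraph{Case II: urgent jobs.}
Job $j$ is \emph{urgent} if $\lambda(s_j)\ge K_h$. We regard the instants with $\lambda\ge K_h$ as sold out for class $h$, and an urgent job cannot avoid them. It is \emph{dropped} if $\ell_j>v_j/(\delta K_h)$. Otherwise it may run through the sold-out instants on a spare processor. For this it needs one of $b$ \emph{tokens} of its class, which it pays for in the auxiliary searches. Let $e_j=v_j/\theta_h\le p_j$ and $E_j=[r_j,r_j+e_j)$. The reservation and its price are
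\begin{equation}\label{eq:urgent}
A_j=[s_j,d_j),\qquad
\pi_j=\int_{s_j}^{d_j}\min\{\lambda,K_h\}+\int_{E_j}\min\{\mu_h,M_h\}.
\end{equation}

\begin{algorithm}[t]
\caption{$\vs$: arrival of a job $j$ of class $h$}\label{alg:vs}
\begin{algorithmic}[1]
\State \textbf{if} $j$ is urgent and $\ell_j>v_j/(\delta K_h)$ \textbf{then} drop $j$ and stop;
\State compute $A_j$ and $\pi_j$ from~\eqref{eq:regular} or~\eqref{eq:urgent};
\State \textbf{if} $\pi_j>v_j$ \textbf{then} reject $j$ and stop;
\State accept $j$, and increase $y$ by one on $\{u\in A_j:\lambda(u)<K_h\}$;
\If{$j$ is urgent}
\State increase $z_h$ by one on $\{u\in E_j:\mu_h(u)<M_h\}$;
\State \textbf{if} $b$ jobs hold class-$h$ tokens \textbf{then} abort the least valuable of them;
\State give $j$ a class-$h$ token, held until time $r_j+e_j/2$ or until $j$ is aborted;
\EndIf
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:vs} lists the steps. An accepted job runs at the times in $A_j$, until it finishes or is aborted. Whenever a maximal interval of $A_j$ begins, the job takes any idle processor.

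The auxiliary searches are designed around one fact. A job pays for a token over a period proportional to its \emph{value}, but holds the token for only the first half of that period. Thus, if all tokens are held by valuable jobs, the auxiliary price stays high long enough to reject the newcomer. If the newcomer is accepted, some holder must be cheap to abort. This is why the guarantee does not depend on the range of job lengths.

\subsection{Competitive analysis}

\begin{thm}\label{thm:mig}
Let $m\ge2$ and $\delta\in(0,1/10]$. With $H=1$ and $q=(16\theta/\delta^6)^{1/(m-1)}$, algorithm $\vs$ runs on $m$ processors and has competitive ratio at most
\[
(1+8\delta)\bigl(1+m(q-1)\bigr).
\]
Consequently, for every $m\ge1$, the optimal deterministic ratio with migration is $\bigl(1+O(\ln^2L/L)\bigr)\kappa$. For $m\ge L^2$ it is at most $L+6\ln L+O(1)$.
\end{thm}

\subsection{Proof of Theorem~\ref{thm:mig}}

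The proof rests on four lemmas, which are proved in Appendix~\ref{app:mig}. The first three hold for every $H$. Let $V$ be the total value accepted by $\vs$, including the jobs that are later aborted. Let $\bar\lambda$ and $\bar\mu_h$ be the final prices, and put
\[
\Psi=\int\Bigl(\bar\lambda+\sum_{h=1}^H\bar\mu_h\Bigr).
\]
We first establish the invariant and the feasibility of the schedule.

\begin{lem}\label{lem:mono}
At every time $t$, the function $y$ is non-increasing on $[t,\infty)$.
\end{lem}

\begin{lem}\label{lem:feasible}
Algorithm $\vs$ runs at most $n+Hb$ jobs at any time, and $\alg\ge(1-\delta)V$. A job with no laxity never changes processor.
\end{lem}

Next, the accepted value bounds the final prices, and the final prices bound the offline optimum.

\begin{lem}\label{lem:potential}
$\Psi\le(1+2\delta)(q-1)V$.
\end{lem}

\begin{lem}\label{lem:opt}
If $H=1$, then $\opt\le V+\bigl(\frac1{1-\delta}+2\delta\bigr)m\Psi$.
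\end{lem}

The two logarithms that define $n$ and $b$ sum to $m-1$. Hence $n+b\le m$, and the schedule is feasible. Lemmas~\ref{lem:feasible}--\ref{lem:opt} give
\[
\opt\le\frac{(1+2\delta)\bigl(\frac1{1-\delta}+2\delta\bigr)}{1-\delta}\,\bigl(1+m(q-1)\bigr)\,\alg .
\]
The first factor is convex in $\delta$, equals $1$ at $\delta=0$, and is less than $1.8$ at $\delta=1/10$. It is therefore at most $1+8\delta$.

We turn to the asymptotic statements. The lower bound is Theorem~\ref{thm:lb}, and Corollary~\ref{cor:base} covers $m\le L/(3\ln L)$. So assume that $x:=L/m<3\ln L$, and take $\delta=1/L$. Whenever $q=e^{(1+\eta)x}$ with $\eta\ge0$, we have
\begin{equation}\label{eq:eta}
m(q-1)=m\int_0^x(1+\eta)e^{(1+\eta)t}\,dt\le(1+\eta)\,e^{\eta x}\,\kappa .
\end{equation}
Here $1+\eta=\frac m{m-1}\bigl(1+\frac{\ln(16L^6)}L\bigr)$, so $\eta=O(\ln L/L)$ and $\eta x=O(\ln^2L/L)$. Since $\kappa\ge L$, the ratio is $(1+O(\ln^2L/L))\kappa$.

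Finally, let $m\ge L^2$ and $X=L+6\ln L+\ln16$. Then $m(q-1)=m(e^{X/(m-1)}-1)=X+O(1)$, and multiplying by $1+8/L$ adds only $O(1)$. \hfill$\square$

\section{Online Scheduling without Migration}\label{sec:nomig}

\subsection{Problem statement}

We now require the online algorithm to execute each job on a single processor. We still compare it with the offline optimum with migration, which only strengthens the guarantee.

Algorithm $\vs$ migrates a job only when the reservation~\eqref{eq:regular} has two separate pieces, and this requires positive laxity. We therefore remove the laxity of jobs that have very little of it, and send all other jobs to a small separate pool of processors. Removing laxity could be costly, because the offline schedule may use it to skip a short and very expensive period. Density classes limit this cost, since a job of class $h$ is never charged a main price above $K_h$.

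\subsection{Two-pool algorithm}

If $m\le L/(3\ln L)$, we use the baseline algorithm. Otherwise we set
\[
\delta=\frac1L,\qquad H=\lceil\sqrt L\,\rceil,\qquad
\sigma=\frac{\delta^4}{3\theta^{1/H}},\qquad
R=\Bigl\lceil\log_2\frac{32}\sigma\Bigr\rceil,\qquad
S=\Bigl\lceil\frac{40m}L\Bigr\rceil .
\]
Job $j$ is \emph{tight} if $\ell_j\le\sigma p_j$, and \emph{loose} otherwise. We have $R=O(\sqrt L)$ and $1<3m\ln L/L$, so
\begin{equation}\label{eq:spare}
RS+H+1=O\bigl(m\ln L/\sqrt L\bigr).
\end{equation}
In particular, $m_0:=m-RS-H-1$ is positive for large $\theta$.

\paragraph{Pool for tight jobs.}
Replace the deadline of each tight job by $r_j+p_j$, and run $\vs$ with the above $\delta$ and $H$ and with
\[
q=\Bigl(\frac{4\theta}{\delta^4}\Bigl(\frac4{\delta^2}\Bigr)^{H}\Bigr)^{1/m_0}.
\]
Then $n+Hb\le m_0+H+1=m-RS$. By Lemma~\ref{lem:feasible}, this pool needs at most $m-RS$ processors and no migration.

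\paragraph{Pool for loose jobs.}
The \emph{band} of a loose job is $c=\lfloor\log_2\rho_j\rfloor$. For each band $c$ we simulate $S$ virtual copies of $\que(1/4)$, indexed by $(c,1),\dots,(c,S)$. A loose job is given the inflated length $(1+\sigma)p_j$, which still fits in its window. It is offered to the copies of its band in order, until one accepts it or all reject it.

The pool has $RS$ processors, and processor $(c\bmod R,\,i)$ hosts copy $(c,i)$. At each time, a processor considers the jobs that its copies are currently running and serves the one of highest band. Giving priority to much denser jobs and absorbing the delay in the slack is a known method~\cite{kp,lucier}.

\subsection{Competitive analysis}

\begin{thm}\label{thm:nomig}
For every $m\ge1$, the two-pool algorithm does not migrate jobs and has competitive ratio at most $\bigl(1+O(\ln^2L/\sqrt L)\bigr)\kappa$. Hence the optimal deterministic ratio without migration is $(1+o(1))\,m(\theta^{1/m}-1)$, uniformly in $m$.
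\end{thm}

\paragraph{Proof of Theorem~\ref{thm:nomig}.}
By Corollary~\ref{cor:base} we may assume that $m>L/(3\ln L)$. Let $\opt_{\rm t}$ and $\opt_{\rm l}$ be the offline optima on $m$ processors for the tight and the loose jobs, with their original lengths and deadlines. Let $\alg_{\rm t}$ and $\alg_{\rm l}$ be the values earned by the two pools. The next two lemmas are proved in Appendix~\ref{app:nomig}.

\begin{lem}\label{lem:tight}
$\opt_{\rm t}\le(1+8\delta)\bigl(1+m(q-1)\bigr)\alg_{\rm t}$.
\end{lem}

\begin{lem}\label{lem:loose}
For all integers $m,S\ge1$, the pool of $RS$ processors satisfies $\opt_{\rm l}\le(2+36m/S)\,\alg_{\rm l}$.
\end{lem}

Since $\opt\le\opt_{\rm t}+\opt_{\rm l}$ and $\alg=\alg_{\rm t}+\alg_{\rm l}$, the competitive ratio is at most the larger of the two factors. The second factor is at most $2+0.9L\le\kappa$ when $L\ge20$. For the first, write $q=e^{(1+\eta)x}$ with $x=L/m<3\ln L$. By~\eqref{eq:spare},
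\[
1+\eta=\frac m{m_0}\Bigl(1+\frac{\ln(4L^4)+H\ln(4L^2)}L\Bigr)=1+O\Bigl(\frac{\ln L}{\sqrt L}\Bigr).
\]
Inequality~\eqref{eq:eta} now gives the upper bound, and Theorem~\ref{thm:lb} gives the lower bound. \hfill$\square$

\subsection{Randomized algorithms for one processor}\label{sec:rand}

For a randomized algorithm we replace $\alg$ by its expectation and assume an oblivious adversary. Running a uniprocessor algorithm on a random density band gives the ratio $O(\ln\theta)$. The two pools determine the leading constant.

\begin{cor}\label{cor:rand}
The optimal randomized competitive ratio on one processor is at least $1+\ln\theta$ and at most $(1+o(1))\ln\theta$.
\end{cor}

The proof is in Appendix~\ref{app:rand}.

\section{Conclusion}

We have shown that the lower bound of Koren and Shasha is asymptotically the optimal competitive ratio for overloaded multiprocessors, for every number of processors and with or without migration. Virtual searches attached to instants of time produce the leading term. Restoring physical feasibility costs only a lower-order term.

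The results are asymptotic in $\theta$. We have not optimized the constants, and the guarantee of MOCA remains the better one for moderate $\theta$ and large $m$. The exact ratio for fixed $\theta$ is still open. We also do not know whether the term $\ln\ln\theta$ in Theorem~\ref{thm:mig} is necessary, or whether migration affects the second-order term.

\appendix

\section{Proofs on the baseline algorithm}\label{app:base}

\subsection{Proof of Lemma~\ref{lem:queue}}

Accepting $j$ aborts jobs of total value less than $\varepsilon v_j$, so the aborted value is at most $\varepsilon V$. The time $T$ never decreases, and all reservations made so far end by $T$. Hence a reservation made in step~1 meets no earlier one. A reservation made in step~2 meets only earlier reservations that have not ended by $r_j$, and all of their jobs are aborted. This proves the first two claims.

Let $Z$ be the union of all reservations, including those of aborted jobs. By induction, the reservations made so far cover the interval from the current time to $T$. Call the connected components of $Z$ \emph{busy periods}. For a busy period $C=[\alpha,\beta)$, let $V_C$ be the value of the jobs whose reservations lie in $C$, and let $Q=V_C/\varepsilon$. Define
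\[
f_C(u)=\begin{cases}
g\rho, & \alpha\le u\le\beta,\\
\min\{g\rho,\;Q/(u-\beta)\}, & \beta<u\le\beta+Q/\rho,\\
0, & \text{otherwise}.
\end{cases}
\]
Since $|C|\le V_C/\rho$, we have $\int f_C\le gV_C+Q(1+\ln g)$. So $f=\sum_Cf_C$ satisfies the stated bound.

Suppose that $j$ is rejected. At that moment $s_j<T$, and $[r_j,T)$ lies in one busy period $C=[\alpha,\beta)$. The reservation of every pending job meets $[r_j,T)$ and therefore lies in $C$. Hence $v_j\le Q$. Let $u$ be in the window of $j$. If $u\le\beta$, then $f_C(u)=g\rho\ge\rho_j$. If $u>\beta$, then $u-\beta<d_j-s_j=p_j\le Q/\rho$, and $\rho_j=v_j/p_j\le Q/(u-\beta)$. In both cases $f_C(u)\ge\rho_j$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:base}}

Consider one band, with accepted value $V$. By Lemma~\ref{lem:queue} and~\eqref{eq:pack}, the offline schedule earns at most $m\bigl(g+\sqrt g(1+\ln g)\bigr)V$ from the rejected jobs of this band. It earns at most $V$ from the accepted ones. The algorithm earns at least $(1-g^{-1/2})V$. Summing over the bands gives the first claim.

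For large $g$ the bound equals $(1+O(\ln g/\sqrt g))\,m(g-1)$. If $m\le L/(3\ln L)$, then $g\ge L^3$, which gives the second claim. \hfill$\square$

\section{Proofs on the virtual-search algorithm}\label{app:mig}

When we discuss the arrival of a job, $y$, $\lambda$ and $\mu_h$ denote the values just before that arrival.

\subsection{Proof of Lemma~\ref{lem:mono}}

The claim holds initially and is preserved as time passes. Consider the acceptance of a job $j$ of class $h$.

Suppose that $j$ is regular, and let $a=y(s_j)$. We have $y\le a$ on $A_j$, so $\lambda<K_h$ there and $y$ increases on all of $A_j$. The new function is non-increasing and at least $a+1$ on $[r_j,t^-)$. It equals $a+1$ on $[t^-,t^-+\tau-s_j)$ and equals $a$ on $[t^-+\tau-s_j,\tau)$. It remains to show that it is non-increasing and at most $a$ on $[\tau,\infty)$. If $\tau=d_j$, it is unchanged there. If $\tau=t^+<d_j$, the old function is at most $a-1$ there, and we add one on an initial segment.

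Suppose that $j$ is urgent. Then $\{u\ge r_j:\lambda(u)\ge K_h\}$ is an interval $[r_j,T_j)$ with $T_j>s_j$. We have $T_j<d_j$, since otherwise $\pi_j\ge K_hp_j>v_j$. The counter increases exactly on $[T_j,d_j)$. Before the increase, $y\ge y(T_j)+1$ on $[r_j,T_j)$, so the new function is non-increasing. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:feasible}}

\paragraph{Number of running jobs.}
Fix an instant $u$ and consider the jobs running at $u$. The counter $y(u)$ increases only when $\lambda(u)<K_h$ for some $h$. By~\eqref{eq:top}, at most $n$ of the running jobs increased it.

Any other running job $j$ is urgent and has $u\in[s_j,T_j)$, with $T_j$ as in the previous proof. Let $h$ be its class. Since $j$ was accepted, $K_h(T_j-s_j)\le\pi_j\le v_j$. Since it was not dropped, $\ell_j\le v_j/(\delta K_h)$. Therefore
\[
T_j-r_j\le\frac{2v_j}{\delta K_h}=\frac{2\delta^2}3\,e_j<\frac{e_j}2 ,
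\]
so $j$ holds a token at time $u$. At most $b$ jobs of each class hold tokens at any time. Thus at most $n+Hb$ jobs run at $u$.

\paragraph{Aborted value.}
Each $A_j$ has measure $p_j$ and lies in the window of $j$. So every accepted job that is not aborted is completed.

Suppose that an urgent job $j$ of class $h$ is accepted while $b$ jobs hold class-$h$ tokens. We claim that one of the holders has value less than $\delta v_j$. Assume not. Then each holder $i$ satisfies $e_i\ge\delta e_j$ and $r_i\le r_j<r_i+e_i/2$. Hence $E_i$ contains the interval
\[
J=[r_j,\,r_j+\delta e_j/2)\subseteq E_j .
\]
For each $u\in J$, each of the $b$ holders either increased $z_h(u)$ or found that $\mu_h(u)\ge M_h$ already. By~\eqref{eq:top}, $\mu_h\ge M_h$ on $J$. It follows that
\[
\pi_j\ge M_h\cdot\frac{\delta e_j}2=\frac32\,v_j,
\]
which contradicts the acceptance of $j$.

Thus each accepted job $j$ aborts at most one job, whose value is less than $\delta v_j$. This gives $\alg\ge(1-\delta)V$.

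\paragraph{Jobs with no laxity.}
If $\ell_j=0$, then $A_j=[r_j,d_j)$ in both cases. This is a single interval, so the job stays on one processor. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:potential}}

Consider the acceptance of a job $j$ of class $h$. The price $\lambda$ increases only at points of $A_j$ where $\lambda<K_h$. By~\eqref{eq:phi}, $\int\lambda$ increases by at most
\[
(q-1)\Bigl(\int_{A_j}\min\{\lambda,K_h\}+\delta p_j\Bigr).
\]
If $j$ is urgent, then in the same way $\int\mu_h$ increases by at most
\[
(q-1)\Bigl(\int_{E_j}\min\{\mu_h,M_h\}+\delta\theta_he_j\Bigr).
\]
We have $\pi_j\le v_j$, $p_j\le v_j$ and $\theta_he_j=v_j$. So the total increase is at most $(q-1)(1+2\delta)v_j$. All prices start at zero, and summing over the accepted jobs proves the lemma. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:opt}}

Write $K=K_1$, $M=M_1$ and $\mu=\mu_1$. We divide the jobs completed by the offline schedule into those that $\vs$ accepted, rejected and dropped. The accepted ones have total value at most $V$.

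\paragraph{Rejected jobs.}
Let $j$ be rejected, so that $\pi_j>v_j$. On its arrival, $\lambda$ is non-increasing on its window by Lemma~\ref{lem:mono}. Since $|B_j|=p_j$ and prices never decrease,
\[
\int_{B_j}\bar\lambda\ge\int_{B_j}\lambda\ge\int_{s_j}^{d_j}\lambda .
\]
If $j$ is regular, the right side equals $\pi_j$. If $j$ is urgent, then $\ell_j\le v_j/(\delta K)$, and so $M\ell_j\le\delta v_j$. The interval $E_j$ lies in the window of $j$, which gives $|E_j\setminus B_j|\le\ell_j$. Therefore
\[
\int_{B_j}\bar\mu\ge\int_{E_j}\min\{\mu,M\}-M\ell_j\ge\int_{E_j}\min\{\mu,M\}-\delta v_j .
\]
In both cases $\int_{B_j}(\bar\lambda+\bar\mu)\ge(1-\delta)v_j$. By~\eqref{eq:pack}, the rejected jobs contribute at most $m\Psi/(1-\delta)$ to $\opt$.

\paragraph{Dropped jobs.}
The set $Z=\{u:\bar\lambda(u)\ge K\}$ is a finite union of intervals, and $K|Z|\le\Psi$. Extend each component $[\alpha,\beta)$ of $Z$ to $[\alpha,2\beta-\alpha)$, and let $Z'$ be the union of the extended intervals. Then $|Z'|\le2|Z|$.

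Let $j$ be dropped, and put $w_j=v_j/(\delta K)$. Then $w_j<\ell_j$ and $w_j\le p_j$. Since $j$ is urgent, Lemma~\ref{lem:mono} gives $[r_j,s_j]\subseteq Z$. The component that contains this interval has length at least $\ell_j$, so $[r_j,s_j+w_j)\subseteq Z'$. The rest of the window has length $p_j-w_j$. Hence $|B_j\cap Z'|\ge w_j$.

Applying~\eqref{eq:pack} to the indicator of $Z'$ gives $\sum_jw_j\le2m|Z|$, where the sum is over the dropped jobs that are completed offline. Their total value is therefore at most $2\delta mK|Z|\le2\delta m\Psi$. Adding the three contributions proves the lemma. \hfill$\square$

\section{Proofs on scheduling without migration}\label{app:nomig}

\subsection{Proof of Lemma~\ref{lem:tight}}

The jobs given to $\vs$ have no laxity, so none is dropped. Let $j$ be a rejected job of class $h$ that the offline schedule completes in its original window, and let $\ell_j$ be its original laxity.

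The price $\pi_j$ is an integral over $[r_j,r_j+p_j)$. Its integrand is at most $\bar\lambda+\bar\mu_h$. The integrand is also at most $K_h+M_h\le2K_h$; for a regular job this follows from Lemma~\ref{lem:mono}. The set $B_j$ misses a part of $[r_j,r_j+p_j)$ of measure at most $\ell_j$. Since $j$ is tight and $\rho_j\ge\theta_{h-1}$,
\[
K_h\ell_j\le\frac{3\theta_h}{\delta^3}\cdot\frac{\delta^4p_j}{3\theta^{1/H}}=\delta\,\theta_{h-1}p_j\le\delta v_j .
\]
Therefore
\[
\int_{B_j}(\bar\lambda+\bar\mu_h)\ge\pi_j-2K_h\ell_j\ge(1-2\delta)v_j .
\]
By~\eqref{eq:pack}, $\opt_{\rm t}\le V+m\Psi/(1-2\delta)$. The claim follows from Lemmas~\ref{lem:feasible} and~\ref{lem:potential}, because $\frac{1+2\delta}{(1-2\delta)(1-\delta)}\le1+8\delta$ for $\delta\le1/10$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:loose}}

Let $V_{c,i}$ be the value accepted by copy $(c,i)$, and let $V=\sum_{c,i}V_{c,i}$. Each job is accepted by at most one copy.

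\paragraph{Value of the offline optimum.}
After inflation, the densities in one band are within a factor of two. Lemma~\ref{lem:queue}, with $g=2$ and $\varepsilon=1/4$, gives a function $f_{c,i}$ with $\int f_{c,i}\le9V_{c,i}$. Inflation lowers densities by the factor $1+\sigma\le2$. So the true density of a job rejected by copy $(c,i)$ is at most $2f_{c,i}$ throughout its window.

A job of band $c$ that is never accepted is rejected by all $S$ copies. By~\eqref{eq:pack}, the offline schedule earns at most $18mV_{c,i}$ from such jobs, for every $i$. Averaging over $i$ and summing over $c$ gives
\[
\opt_{\rm l}\le(1+18m/S)\,V .
\]

\paragraph{Value of the algorithm.}
The jobs aborted by the copies have total value at most $V/4$. Say that an accepted job \emph{fails} if it is neither aborted nor completed. Let $Z_{c,i}$ be the union of all reservations of copy $(c,i)$. Then
\[
|Z_{c,i}|\le(1+\sigma)2^{-c}V_{c,i}\le2^{1-c}V_{c,i}.
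\]

A job $j$ of copy $(c,i)$ that is not aborted is served throughout its reservation, except possibly on $\bigcup_{t\ge1}Z_{c+tR,i}$. If $j$ fails, this union covers more than $\sigma p_j$ of its reservation. The reservations of such jobs are disjoint, and $v_j\le2^{c+1}p_j$. So the failed jobs of copy $(c,i)$ have total value at most
\[
\frac{2^{c+1}}\sigma\sum_{t\ge1}|Z_{c+tR,i}|\le\frac4\sigma\sum_{t\ge1}2^{-tR}\,V_{c+tR,i}.
\]
Summing over $c$ and $i$, the failed value is at most $\frac8\sigma2^{-R}V\le V/4$. Hence $\alg_{\rm l}\ge V/2$, and the lemma follows. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:rand}}\label{app:rand}

\paragraph{Upper bound.}
In this proof, $\opt_{\rm t}$ and $\opt_{\rm l}$ denote the optima on one processor. Let $\gamma=38R/L=O(1/\sqrt L)$, which is less than one for large $\theta$.

With probability $\gamma$, simulate the pool for loose jobs with $S=1$, and imitate one of its $R$ processors chosen uniformly at random. By Lemma~\ref{lem:loose} with $m=S=1$, this branch contributes at least $\gamma\,\opt_{\rm l}/(38R)=\opt_{\rm l}/L$ to the expected value.

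Otherwise, let $m=\lceil L^2\rceil$ and make $m$ duplicates of each tight job. Simulate the pool for tight jobs on this instance, and imitate one of the $m$ processors chosen uniformly at random. The pool runs all duplicates of a job in the same interval, so a processor completes at most one of them. On $m$ processors, the offline optimum of the duplicated instance is at least $m\,\opt_{\rm t}$. By the proof of Theorem~\ref{thm:nomig}, the ratio of the pool is $(1+o(1))\kappa$, which is $(1+o(1))L$ for this $m$. So this branch contributes at least $(1-\gamma)\,\opt_{\rm t}/((1+o(1))L)$.

Since $\opt\le\opt_{\rm t}+\opt_{\rm l}$, adding the two contributions proves the upper bound.

\paragraph{Lower bound.}
We combine the stages in the proof of Theorem~\ref{thm:lb} with the usual averaging argument for online search. Take $m=1$ and an arbitrary $N$, and let $n_l$ be the probability that the algorithm runs a job of level $l$ at the start of the stage. These probabilities depend only on the algorithm and on the input so far, so the adversary is oblivious. The bound~\eqref{eq:stage} holds in expectation.

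Put $w_i=g^{-i}-g^{-i-1}$ for $i<N$, and $w_N=g^{-N}$. Then
\[
\sum_{i=0}^Nw_i\sum_{l\le i}n_lg^l=\sum_{l=0}^Nn_l\le1,
\qquad
\sum_{i=0}^Nw_ig^i=1+N(1-1/g).
\]
Hence some level $i$ satisfies $\sum_{l\le i}n_lg^l\le g^i/\bigl(1+N(1-1/g)\bigr)$, and the adversary chooses it. Letting the number of stages grow and $\zeta\to0$ shows that the ratio is at least $1+N(1-\theta^{-1/N})$. This tends to $1+\ln\theta$ as $N\to\infty$. \hfill$\square$

\end{document}
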